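# Learning Mildly Context-Sensitive Languages from a Constant Number of Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is studied how many positive examples are needed to identify a multiple context-free language when the number and the arities of the rules are bounded but their terminal strings are arbitrary. Simple external contextual grammars with fixed parameters are of this kind. It is shown that every unambiguous such grammar has a characteristic sample of constant cardinality and linear size, for a learner which is iterative, consistent and runs in polynomial time. For ambiguous grammars, even simple external contextual ones, characteristic samples have no computable size bound. On random examples this obstacle disappears: a single learner identifies every multiple context-free language exactly, with high probability, from a number of examples that does not depend on the terminal strings. The positive results rest on compactness theorems for derivations. These also show that equivalence of unambiguous context-free grammars with a bounded number of nonterminal occurrences is decidable in linear time.

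## 1 Introduction

A learner in Gold's model [8] receives the strings of an unknown language one at a time and has to settle on a grammar for it. The model does not say how much data this may take. A theory of language acquisition has to bound the data, as well as the time and the memory of the learner. It also has to cover the mildly context-sensitive constructions exemplified by $\{a^nb^nc^n\}$, $\{a^nb^mc^nd^m\}$ and $\{ww\}$.

Shinohara [22] found a general way around Gold's negative results: bound the number of rules and leave the strings in them unrestricted. Becerra-Bonache and Yokomori [5] applied this to the class $\mathrm{SEC}_{p,q}$ of simple external contextual languages of dimension $p$ with $q$ contexts. Becerra-Bonache, Case, Jain and Stephan [4] then gave a consistent iterative learner for this class with polynomial update time. They point out that their results miss most of Yoshinaka's further efficiency requirements [25].

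For one context, it is shown in [4] that three strings force the correct hypothesis. This case comes down to word equations with a single exponent, for which Saarela [19] has since proved that any three positive exponents suffice. With two or more contexts, the length of a string no longer reveals its derivation, and it is unclear which equations should be considered.

The present paper settles the question of data in the wider setting of multiple context-free grammars. The parameter is the number $s$ of *slots*, that is, of places in the rules where a terminal string can stand. There are three main results.

- **Unambiguous grammars on texts** (Theorem 12). For each $s$, a consistent polynomial time iterative learner identifies all unambiguous grammars with at most $s$ slots. It is correct once it has seen the strings derivable in at most $d$ steps, where $d$ depends only on $s$. Its number of mind changes is polynomial in the length of the longest datum.
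- **Ambiguous grammars on texts** (Theorem 15). For some fixed $p,q$, equivalence of $\mathrm{SEC}_{p,q}$ grammars is undecidable, and no learner has characteristic samples of computably bounded size.
- **All grammars on random examples** (Theorem 19). One learner, which is given no parameters, finds with high probability a grammar for exactly the target language. The number of examples depends on the confidence, the number of slots and a bound on the probabilities of derivations. It does not depend on the terminal strings or the alphabet.

De la Higuera [11] showed that context-free grammars in general have no polynomial characteristic samples. Efficient learning from positive data is known under substitutability conditions on the target, from the work of Clark and Eyraud [6], Yoshinaka [26] and Kuriyama [15]. No such condition is used here. As $s$ grows, the classes of Theorem 12 exhaust the unambiguous multiple context-free languages, and hence all deterministic context-free ones.

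For random data, Horning [13], Angluin [2] and Vitányi and Chater [24] prove identification in the limit. Rossmanith and Zeugmann [18] bound the number of examples for exact identification of pattern languages. Bounds based on description length grow with the terminal strings and give only approximate identification.

The main tool is Ehrenfeucht's compactness theorem for word equations [1, 9]. Treating the output strings of a device as unknowns in order to apply it is an idea of Culik and Karhumäki [7]. The new step is a compactness theorem for arbitrary formal power series (Theorem 6), which applies even though one does not know which derivations of two grammars correspond. Harju and Karhumäki [10] obtained explicit test sets for multiplicity equivalence of multitape automata by a different method.

The learners below are explicit, but the constants bounding their data are only shown to exist (see Remarks 9 and 14). As in [4], the degrees of the time bounds depend on the parameters.

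## 2 Notation and Preliminaries

The empty string is $\epsilon$. Alphabets are finite subsets of one fixed countable set of letters, and no constant below depends on the alphabet. A *text* for $L$ is an infinite sequence of strings and pause symbols whose strings are exactly the members of $L$.

**Definition 1 (see [4, 8, 11]).** A *learner* maps finite sequences of data to hypotheses, each of which denotes a language. It *learns* $L$ if, on every text for $L$, it converges to one hypothesis denoting $L$.

(a) It is *iterative* if it computes each hypothesis from the previous one and the current datum. It then runs in *polynomial time* if this update takes polynomial time and the hypotheses have size polynomial in the data seen.

(b) It is *consistent* on a text if each hypothesis covers the data seen so far.

(c) A finite set $D\subseteq L$ is a *characteristic sample* of $L$ for the learner if the hypothesis denotes $L$ whenever the set $Y$ of strings seen satisfies $D\subseteq Y\subseteq L$.

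**Definition 2 (Seki, Matsumura, Fujii and Kasami [20]).** Each nonterminal has a positive *dimension*, and the start symbol $S$ has dimension 1. A *grammar* is a finite set of rules
$$A(\alpha_1,\dots,\alpha_p)\leftarrow B_1(\bar x_1),\dots,B_r(\bar x_r)\qquad(r\ge0).$$
Here $p$ is the dimension of $A$, and $\bar x_i$ is a list of variables whose length is the dimension of $B_i$. All these variables are distinct. The $\alpha_j$ are strings of terminal letters and these variables, and each variable occurs exactly once in $\alpha_1\cdots\alpha_p$.

A *derivation* is a finite ordered tree labelled by rules. The root carries a rule for $S$, and the children of a node with the rule above carry rules for $B_1,\dots,B_r$. The nodes are called *steps*. Substituting for the variables from the leaves upwards gives a string at the root, the *yield*. The set of yields is $L(G)$, and $|G|$ is the total number of symbols in $G$.

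These grammars generate exactly the multiple context-free languages. Let $f_G(w)$ be the number of derivations with yield $w$. Call $G$ *unambiguous* if all $f_G(w)$ are at most 1, and *finitary* if they are all finite. The *counting sequence* of a finitary grammar is
$$c_G(n)=\sum_{|w|=n}f_G(w).$$

**Definition 3.** If $\alpha_j=u_0x_1u_1\cdots x_vu_v$, with variables $x_i$ and terminal strings $u_i$, then the $v+1$ places of the $u_i$ are *slots* and the $u_i$ are their *fillers*. Fillers may be empty. Let $\mathcal M_s$ be the set of grammars with at most $s$ slots in total. The *skeleton* of a grammar is obtained by replacing each nonempty filler by a new letter, with different letters for different slots.

The number of slots of a rule is the sum of the dimensions of $A,B_1,\dots,B_r$. So a grammar in $\mathcal M_s$ has at most $s$ rules, containing at most $s$ nonterminals, each of dimension at most $s$. We take the nonterminals from a fixed finite stock and name the variables canonically. Then $\mathcal M_s$ has finitely many skeletons, up to renaming the new letters.

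**Example 4.** A context-free grammar has one slot for each occurrence of a nonterminal in its productions. An $\mathrm{SEC}_{p,q}$ grammar [4, 5] consists of a base $(w_1,\dots,w_p)$ and at most $q$ contexts $(u_1,\dots,u_{2p})$. It stands for the rules
$$S(x_1\cdots x_p)\leftarrow A(x_1,\dots,x_p),\qquad A(w_1,\dots,w_p)\leftarrow,$$
$$A(u_1x_1u_2,\dots,u_{2p-1}x_pu_{2p})\leftarrow A(x_1,\dots,x_p)\quad\text{for each context}.$$
Thus it has at most $2pq+2p+1$ slots.

A morphism is *nonerasing* if it maps no letter to $\epsilon$. Given grammars $G,H$, we take their skeletons $K,K'$ over disjoint alphabets with union $X$. The *filling morphism* $h$ on $X^*$ sends each letter to the filler it replaced, and is nonerasing. The derivations of $K$ and $G$ correspond bijectively, with the same numbers of steps, and $h$ maps yields to yields. Hence
$$f_G(w)=\sum_{h(\alpha)=w}f_K(\alpha),\tag{1}$$
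and likewise for $H$ and $K'$. In particular, a grammar is finitary iff its skeleton is.

The following standard facts hold for fixed $s$ and $G\in\mathcal M_s$.

- The fillers of all rules used in a derivation are substrings of its yield.
- A derivation is determined by its rules in preorder. So there are at most $s^k$ derivations with $k$ steps. Their yields have length at most $k|G|$.
- Tabular parsing [20] decides whether $w\in L(G)$ in time polynomial in $|G|+|w|$. Minimising over the same table gives the least number of steps in a derivation of $w$.
- One can decide in polynomial time whether $G$ is finitary, and then compute $c_G(0),\dots,c_G(N)$ in time polynomial in $|G|+N$.

For the last fact, replace each rule with $k$ terminal letters by a context-free production $A\to a^kB_1\cdots B_r$, keeping multiplicities. Then $G$ is finitary iff no useful nonterminal satisfies $A\Rightarrow^+A$, and $c_G(n)$ is the number of parse trees of $a^n$.

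An *equation* over $X$ is a pair $(\alpha,\beta)$ of strings in $X^*$. A morphism $h$ from $X^*$ into a free monoid *solves* it if $h(\alpha)=h(\beta)$.

**Theorem 5 (Albert and Lawrence [1], Guba [9]).** *Every set of equations over a finite alphabet has a finite subset with the same solutions.*

We also use Dickson's lemma: every subset of $\mathbb N^k$ has finitely many minimal elements in the componentwise order.

## 3 Shortest Differences have Small Derivations

For a function $F:X^*\to\mathbb Z$ and a nonerasing morphism $h$, define the finite sums
$$(hF)(w)=\sum_{h(\alpha)=w}F(\alpha).$$
Which terms cancel depends on $h$. The next theorem says that the shortest surviving terms nevertheless come from one finite set.

**Theorem 6.** *Let $X$ be finite and let $F:X^*\to\mathbb Z$ be arbitrary. There is a finite set $T\subseteq X^*$ such that the following hold for all nonerasing morphisms $h$.*

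(a) *If $w$ is any shortest string with $(hF)(w)\ne0$, then $w=h(\alpha)$ for some $\alpha\in T$ with $F(\alpha)\cdot(hF)(w)>0$.*

(b) *Whether $hF=0$ depends only on the set $\{(\alpha,\beta)\in T^2:h(\alpha)=h(\beta)\}$.*

**Proof.** Call a set of morphisms *closed* if it consists of the nonerasing solutions of some set of equations. There is no infinite strictly descending chain of closed sets, by Theorem 5 applied to the union of their defining equations.

We show that every closed set $V$ has a finite set $T_V$ satisfying (a) and (b) for the morphisms in $V$. The theorem is the case of no equations. By well-founded induction, assume the claim for all proper closed subsets of $V$. We may also assume $V\neq\emptyset$.

Write $\alpha\sim\beta$ if $h(\alpha)=h(\beta)$ for all $h\in V$. Every class $C$ of $\sim$ is finite, because $V$ contains a nonerasing morphism. Put $F(C)=\sum_{\alpha\in C}F(\alpha)$. For $h\in V$, write $h(C)$ for the common image of the members of $C$. Then
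$$(hF)(w)=\sum_{h(C)=w}F(C).\tag{2}$$
Let $U$ be the union of the classes with $F(C)\ne0$. If $U=\emptyset$, then $hF=0$ for all $h\in V$, and $T_V=\emptyset$ will do.

Otherwise, let $U_0$ consist of the strings in $U$ whose vector of letter counts is minimal among those of strings in $U$. By Dickson's lemma, $U_0$ is finite. Let $C_1,\dots,C_r$ be the classes meeting $U_0$, and for $i<j$ put
$$V_{ij}=\{h\in V:h(C_i)=h(C_j)\}.$$
This set is closed. It is a proper subset of $V$, since $C_i$ and $C_j$ are different classes. Define
$$T_V=C_1\cup\dots\cup C_r\cup\bigcup_{i<j}T_{V_{ij}}.$$

If $h$ lies in some $V_{ij}$, then (a) holds by induction. Suppose that $h\in V$ lies in none, and let $n=\min\{|h(\alpha)|:\alpha\in U\}$. Since $h$ is nonerasing, every $\alpha$ attaining this minimum is in $U_0$. By (2), $hF$ vanishes on strings shorter than $n$, and only the classes $C_i$ contribute at length $n$. Their images are pairwise different.

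Thus $hF\ne0$, and the shortest strings on which it is nonzero are exactly the $h(C_i)$ of length $n$. For these, $(hF)(h(C_i))=F(C_i)$. Some $\alpha\in C_i$ has $F(\alpha)$ of the same sign as $F(C_i)$. This proves (a).

For (b), let $h,h'\in V$ identify the same pairs of strings in $T_V$. Then they belong to the same sets $V_{ij}$. If they belong to one, the induction hypothesis applies. If they belong to none, both $hF$ and $h'F$ are nonzero. □

**Theorem 7.** *For every $s$ there is a number $d=d(s)$ with the following property. Let $G,H\in\mathcal M_s$ be finitary, and let $w$ be any shortest string with $f_G(w)\ne f_H(w)$. If $f_G(w)>f_H(w)$, then $w$ has a derivation in $G$ with at most $d$ steps.*

**Proof.** For each ordered pair $K,K'$ of finitary skeletons, apply Theorem 6 to $F=f_K-f_{K'}$. For each $\alpha\in T$ with $F(\alpha)>0$, choose a derivation of $\alpha$ in $K$. Only finitely many derivations are chosen altogether. Let $d$ bound their numbers of steps.

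Now let $G,H$ have skeletons $K,K'$ and filling morphism $h$. By (1), $hF=f_G-f_H$. Theorem 6(a) gives $\alpha\in T$ with $h(\alpha)=w$ and $F(\alpha)>0$. The chosen derivation of $\alpha$ corresponds to the required derivation of $w$. □

For $G\in\mathcal M_s$, let
$$D(G)=\{w: w\text{ has a derivation in }G\text{ with at most }d(s)\text{ steps}\}.$$
This set has at most $(s+1)^{d(s)}$ elements, each of length at most $d(s)\,|G|$.

**Corollary 8.** *For fixed $s$, it is decidable in linear time whether two finitary grammars $G,H\in\mathcal M_s$ satisfy $f_G=f_H$. In particular, equivalence of unambiguous grammars in $\mathcal M_s$ is decidable in linear time.*

**Proof.** Determine the skeletons and the filling morphism $h$. Look up $T$ in a finite table and compare the boundedly many strings $h(\alpha)$, $\alpha\in T$. Each has length $O(|G|+|H|)$. By Theorem 6(b), a second finite table gives the answer. □

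**Remark 9.** The proofs give no way to compute $d(s)$, or these tables, from $s$. A computable bound on $d(s)$ would decide equivalence of arbitrary unambiguous context-free grammars, a long-standing open problem (see [3]). The learner of the next section uses neither $d(s)$ nor the tables.

## 4 Unambiguous Grammars are Iteratively Learnable from Constantly Many Examples

Write $c_H\preceq c_G$ if the two sequences are equal or $c_H$ is smaller at the first index where they differ. The learner will choose a grammar which covers the data and has the least counting sequence. This is a form of the size principle of Tenenbaum and Griffiths [23]. The use of counting to compare unambiguous languages, one of which contains the other, goes back to Semenov [21]. By Theorem 7, containing a bounded number of strings is enough.

**Proposition 10.** *Let $G\in\mathcal M_s$ be unambiguous and let $H\in\mathcal M_s$ be finitary. If $D(G)\subseteq L(H)$ and $c_H\preceq c_G$, then $H$ is unambiguous and $L(H)=L(G)$.*

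**Proof.** We show $f_H=f_G$. Otherwise, let $n$ be the least length at which they differ. Suppose that a string $w$ of length $n$ has $f_G(w)>f_H(w)$. By Theorem 7, $w\in D(G)$, so $f_H(w)\ge1\ge f_G(w)$, a contradiction.

Hence $f_H\ge f_G$ on the strings of length $n$, with at least one strict inequality. So $c_H(n)>c_G(n)$, while the two sequences agree below $n$. This contradicts $c_H\preceq c_G$. □

The grammar $H$ is not assumed to be unambiguous, so the learner never has to test for ambiguity.

**Proposition 11.** *From $s$ one can compute a polynomial time algorithm deciding $c_H\preceq c_G$ for finitary $G,H\in\mathcal M_s$.*

**Proof.** For a pair $K,K'$ of finitary skeletons, let $Y(z_1,\dots,z_k)$ be the series $\sum_\alpha(f_K(\alpha)-f_{K'}(\alpha))\,\alpha$ with its letters made to commute. It is a difference of generating functions of context-free grammars. It is therefore algebraic, and one can compute a nonzero polynomial $P$ with $P(z_1,\dots,z_k,Y)=0$; see [14, 17]. Let $e$ be the largest total degree of these finitely many polynomials.

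Let the nonempty fillers of $G,H$ have lengths $n_1,\dots,n_k\le n$. Then
$$y(t):=Y(t^{n_1},\dots,t^{n_k})=\sum_i\bigl(c_G(i)-c_H(i)\bigr)t^i .$$
With new variables $u_1,\dots,u_k,v$, the polynomial $P(t^{n_1}+u_1,\dots,t^{n_k}+u_k,v)$ is nonzero. Choose a monomial in the $u_i$ of least degree whose coefficient $Q(t,v)$ is nonzero. The degree of $Q$ in $t$ is at most $en$.

Substitute $Y(t^{n_1}+u_1,\dots,t^{n_k}+u_k)$ for $v$. The result is zero, and its coefficient at the chosen monomial is $Q(t,y(t))$. So $Q(t,y(t))=0$.

Suppose $y(t)\ne0$. After dividing $Q$ by a power of $v$, we may assume $Q(t,0)\neq0$. Then $y(t)$ divides $Q(t,0)$ as a power series, so it has a nonzero coefficient at an index at most $en$. It thus suffices to compare the counting sequences up to index $en$. □

**Theorem 12.** *From $s$ one can compute a polynomial time iterative learner with the following properties. Its hypotheses are pairs $(Z,H)$, where $Z$ is a finite set of data and $H\in\mathcal M_s$, and such a pair denotes $L(H)$. For every unambiguous $G\in\mathcal M_s$ and every text for $L(G)$:*

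(a) *the learner is consistent, and changes $H$ only when the current datum is outside $L(H)$;*

(b) *once all strings of $D(G)$ have appeared, $H$ is an unambiguous grammar for $L(G)$;*

(c) *the hypothesis changes finitely often, and at most $O((\ell+1)^{2s})$ times as long as all data have length at most $\ell$.*

*Thus the learner learns $L(G)$, with a characteristic sample of cardinality $O(1)$ and total length $O(|G|)$. All implied constants depend only on $s$.*

**Proof.** A *candidate* for a finite set $Z$ is a finitary grammar in $\mathcal M_s$ whose language contains $Z$ and whose nonempty fillers are substrings of members of $Z$. The candidates can be listed in time polynomial in the size of $Z$. Keeping only the rules used in derivations of the strings in $Z$ gives:

$(*)$ Every finitary $J\in\mathcal M_s$ with $Z\subseteq L(J)$ has a subset which is a candidate for $Z$.

The counting sequence of this subset is pointwise at most $c_J$.

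The learner starts with $Z=\emptyset$ and the grammar $H$ without rules. It ignores pauses. On a string $x$ it follows the first case which applies.

- Case 1: Every candidate for $Z$ generates $x$. Nothing changes.
- Case 2: $x\in L(H)$. The learner adds $x$ to $Z$.
- Case 3: Otherwise, the learner adds $x$ to $Z$ and replaces $H$ by a candidate for the new $Z$ with $\preceq$-least counting sequence. If there is none, it keeps $H$.

By $(*)$, applied to $G$, a candidate always exists on texts for $L(G)$. An update takes polynomial time by Proposition 11, and the hypothesis has size linear in the data seen.

Let $Y$ be the set of strings seen so far. The following are invariants.

(i) $Z\subseteq Y$, and every finitary $J\in\mathcal M_s$ with $Z\subseteq L(J)$ has $Y\subseteq L(J)$.

(ii) $H$ is a candidate for $Z$, and $c_H\preceq c_J$ for every finitary $J\in\mathcal M_s$ with $Y\subseteq L(J)$.

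Both hold initially. Invariant (i) is preserved in Case 1 by $(*)$, and in the other cases because $x$ is stored. In Cases 1 and 2, $H$ remains a candidate and the set of grammars $J$ in (ii) can only shrink. In Case 3, (ii) follows from $(*)$ and the choice of $H$.

The invariants give $Y\subseteq L(H)$, and (a) follows. They also give $c_H\preceq c_G$, so (b) follows from Proposition 10.

For (c) we count the nodes of a tree like those used in [4, Theorem 8]; see also [22]. Each change of hypothesis stores a new string. Let $x_1,x_2,\dots$ be the stored strings in order, either in the whole run or in an initial part of it. For each $i$, since Case 1 did not apply, some $H_i\in\mathcal M_s$ generates $x_1,\dots,x_{i-1}$ but not $x_i$.

For a grammar $J$, let $\iota(J)$ be the least $i$ with $x_i\notin L(J)$, if there is one. Form a tree whose root is the grammar without rules. If $\iota(J)$ is undefined, then $J$ is a leaf. Otherwise its children are all $J'\in\mathcal M_s$ with $J'\supsetneq J$ whose new rules are filled with substrings of $x_{\iota(J)}$. This tree is finitely branching and has depth at most $s$, so it is finite.

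Every index $i$ equals $\iota(J)$ for some node $J$. To find it, descend from the root while maintaining $J\subseteq H_i$. This inclusion ensures that $\iota(J)$ is defined and at most $i$. If $\iota(J)<i$, add to $J$ the rules of a derivation of $x_{\iota(J)}$ in $H_i$. The result is a child of $J$ contained in $H_i$. The descent must stop, and then $\iota(J)=i$.

So there are at most as many stored strings as nodes. Suppose all stored strings have length at most $\ell$. A node is determined by the rules added at each level with their fillers omitted, together with a pair of positions for each of at most $s$ slots. The former can be chosen in a bounded number of ways. Hence there are $O((\ell+1)^{2s})$ nodes. □

The set $Z$ is padding in the sense of [4]. By (a), the grammar is updated conservatively, although the padding may change at other times. Intermediate grammars may be ambiguous. The three languages at the start of the introduction have unambiguous grammars, so the theorem covers mildly context-sensitive families.

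**Example 13.** Let $s=3$ and let the target be $\{a^{2n}:n\ge0\}$. After $\epsilon,a^2,a^4$, the learner conjectures the grammar listing these three strings. After $a^6$, a list needs too many slots. The remaining candidates consist of $S(\epsilon)\leftarrow$ and $S(uxv)\leftarrow S(x)$ with $uv\in\{a,a^2\}$. Their counting sequences are $1,1,1,\dots$ and $1,0,1,0,\dots$, and the learner chooses the latter.

**Remark 14.** For every learner, the number of examples has to grow at least exponentially with $s$. Start with the pair $(w,w')=(a,b)$ and replace it $k$ times by either $(ww,w'w')$ or $(ww',w'w)$. This gives $2^k$ different strings $w$ in $L=\{a,b\}^{2^k}$.

Both $L$ and each $L-\{w\}$ have unambiguous grammars with $O(k)$ slots. Indeed, a string differs from $w$ iff either its first half differs, or its first half agrees and its second half differs. A characteristic sample of $L$ must contain each $w$. Otherwise its union with a characteristic sample of $L-\{w\}$ would force both languages.

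## 5 Unambiguity Cannot be Dropped

Theorem 12 applies to all unambiguous $\mathrm{SEC}_{p,q}$ grammars. For the full class, no learner has any computable bound on its data.

**Theorem 15.** *There are $p$, $q$ and an alphabet for which equivalence of $\mathrm{SEC}_{p,q}$ grammars is undecidable. Moreover, there is no learner, computable or not, and no computable function $r$, such that for every $\mathrm{SEC}_{p,q}$ grammar $G$ the language $L(G)$ has a characteristic sample of strings of length at most $r(|G|)$.*

**Proof.** There are fixed morphisms $\mu,\nu:A^*\to B^*$ such that
$$W=\{x\in B^*:\mu(u)=x\,\nu(u)\text{ for some }u\in A^*\}$$
is undecidable. This follows from the usual reduction to the modified Post correspondence problem [12, Section 8.5], applied to a fixed universal machine: only the first pair depends on the input.

Take new letters $c$ and $\bullet$, and put $\mu(c)=c$. We use dimension 13 and write tuples as $(y_1,\dots,y_6,\bullet,z_1,\dots,z_6)$. In the base, all $y_i,z_i$ are empty. Write $i{:}(y,z)$ for the action of appending $y$ to $y_i$ and $z$ to $z_i$. A context may combine actions with different $i$. Every generated string has the form $y\bullet z$, with $y\in(A\cup\{c\})^*$ and $z\in(B\cup\{c\})^*$.

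The grammar $G_0$ has the following contexts.

1. $1{:}(a,\mu(a))$, for $a\in A$.
2. $2{:}(a,v)$ together with $6{:}(\gamma,\gamma')$. Here $a\in A\cup\{c\}$, and $v\in B^*\cup B^*c$ is not a prefix of $\mu(a)$ and has $|v|\le|\mu(a)|$. The strings $\gamma,\gamma'\in\{\epsilon,c\}$ are chosen so that each of $a\gamma$ and $v\gamma'$ contains exactly one $c$.
3. $5{:}(a,\epsilon)$ for $a\in A$, and $5{:}(\epsilon,b)$ for $b\in B$.
4. $5{:}(ca,\epsilon)$ for $a\in A\cup\{c\}$, and $5{:}(\epsilon,cb)$ for $b\in B\cup\{c\}$, each together with $6{:}(\gamma,\gamma')$ for any $\gamma,\gamma'\in\{\epsilon,c\}$.

For $x\in B^*$, the grammar $G_x$ has these contexts and the following ones.

5. $3{:}(a,\nu(a))$, for $a\in A$.
6. $2{:}(\epsilon,x)$ together with $4{:}(c,c)$.

The number of contexts does not depend on $x$.

*Claim 1. $G_0$ generates $y\bullet z$ if it contains no $c$, or if $y$ or $z$ has a $c$ in a non-final position.*

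Cut $y$ and $z$ from left to right into letters other than $c$, two-letter blocks starting with $c$, and possibly a single final $c$. Write the letters by type 3 and the blocks by type 4. If a non-final $c$ occurs, there is at least one block, and its context can also supply the single final $c$'s.

*Claim 2. For $u\in A^*$ and $w\in B^*$, $G_0$ generates $uc\bullet wc$ iff $w\ne\mu(u)$.*

A derivation of this string does not use type 4, so it uses type 2 exactly once. Then $uc$ starts with $u_1a$ and $wc$ starts with $\mu(u_1)v$, where $u_1$ is written by type 1. Since $v$ and $\mu(a)$ differ at some position, $wc\ne\mu(uc)$.

Conversely, if $w\ne\mu(u)$, neither of $wc$ and $\mu(uc)$ is a prefix of the other. Their first difference lies in the image of some letter $a$ of $uc$. Use type 1 for the letters before $a$, type 2 for $a$ and the part of $wc$ up to and including the difference, and type 3 for the remaining letters other than $c$.

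*Claim 3. $L(G_x)\ne L(G_0)$ iff $x\in W$.*

If $\mu(u)=x\nu(u)$, then types 5 and 6 generate $uc\bullet\mu(u)c$, which is outside $L(G_0)$ by Claim 2.

Conversely, consider a derivation in $G_x$ of a string outside $L(G_0)$. By Claim 1, the string contains a $c$, and neither side has a non-final $c$. So type 4 is not used. Types 2 and 6 write one $c$ on each side, so they are used exactly once in total. The string is therefore of the form $uc\bullet wc$, and $w=\mu(u)$ by Claim 2.

The prefix argument in Claim 2 excludes type 2, so type 6 is used. Then type 3 is not used, as it would write behind a $c$. Hence $u=u_1u_2$ and $w=\mu(u_1)\,x\,\nu(u_2)$. This gives $\mu(u_2)=x\nu(u_2)$ and proves Claim 3. Thus equivalence is undecidable.

Finally, suppose a learner and a function $r$ as in the statement exist, with samples $D_0,D_x$ for $G_0,G_x$. If $D_x\subseteq L(G_0)$, then a listing of $D_0\cup D_x$ forces both languages, so they are equal. Hence $x\in W$ iff $L(G_x)-L(G_0)$ contains a string of length at most $r(|G_x|)$. This is decidable, a contradiction. □

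**Remark 16.** Two derivations per string already cause this failure for context-free grammars. Let $w^R$ be the reversal of $w$. The language $L_0=\{u\bullet w^R:w\ne\mu(u)\}$ is deterministic context-free. The languages $L_x=\{u\bullet(x\nu(u))^R:u\in A^*\}$ have unambiguous grammars with a fixed number of slots, and $L_x\subseteq L_0$ iff $x\notin W$. The last paragraph of the proof then applies to $L_0$ and $L_0\cup L_x$. This also shows that inclusion is undecidable for the unambiguous grammars of Corollary 8, for suitable $s$.

## 6 All Grammars are Learnable from Constantly Many Random Examples

In this section grammars may be ambiguous and need not be finitary. Some condition on the distribution is required, since a rule with very small probability would never be observed.

**Definition 17.** A *source* for $G$ is a probability distribution on its derivations. For an integer $b\ge2$, it is *$b$-balanced* if each derivation with $k$ steps has probability at least $b^{-k}$ and the expected number of steps is at most $b$. An *example* is the yield of a random derivation. The learner does not see the derivation.

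Every probabilistic grammar with positive rule probabilities and a finite expected number of steps gives a $b$-balanced source, for some $b$ independent of the fillers. The definition also allows the choices of rules to depend on one another.

Every $G\in\mathcal M_s$ with $L(G)\ne\emptyset$ has a $b$-balanced source with $b$ depending only on $s$. To obtain one, weight each derivation with $k$ steps in proportion to $(2s)^{-k}$, and recall that there are finitely many skeletons.

The key fact is that inclusion follows from finitely many instances, provided the sizes of the matching derivations are controlled.

**Proposition 18.** *For every $s$ and every function $g:\mathbb N\to\mathbb N$ there is a number $d$ with the following property. Let $G,H\in\mathcal M_s$. Suppose that, for each $k\le d$, every string with a $k$-step derivation in $G$ has a derivation with at most $g(k)$ steps in $H$. Then $L(G)\subseteq L(H)$.*

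**Proof.** Suppose that every $d$ has a counterexample $G_d,H_d$. For an infinite set $I_0$ of indices $d$, these pairs have the same skeletons $K,K'$. Let $h_d$ be the filling morphisms. Enumerate the derivations of $K$, and let the $i$-th have yield $\alpha_i$ and $k_i$ steps.

We construct infinite sets $I_0\supseteq I_1\supseteq\cdots$ and strings $\beta_i\in L(K')$ such that $h_d(\alpha_i)=h_d(\beta_i)$ for all $d\in I_i$. For each $d\in I_{i-1}$ with $d\ge k_i$, the hypothesis gives a string $\beta$, derivable in $K'$ in at most $g(k_i)$ steps, with $h_d(\alpha_i)=h_d(\beta)$. There are only finitely many possibilities for $\beta$. So one of them, $\beta_i$, serves for an infinite subset $I_i$.

By Theorem 5, the equations $(\alpha_i,\beta_i)$ all follow from the first $n$ of them, for some $n$. For $d\in I_n$, the morphism $h_d$ solves the first $n$ and hence all. Thus $L(G_d)\subseteq L(H_d)$, a contradiction. □

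**Theorem 19.** *There is one computable learner with the following property. For every $b\ge2$ there is a number $m_0$ such that, for every $G\in\mathcal M_b$ and every $b$-balanced source for $G$, on $m\ge m_0$ independent examples the following holds with probability at least $1-2e^{-\sqrt m/32}$:*

- *the learner outputs a grammar $H\in\mathcal M_b$ with $L(H)=L(G)$;*
- *its running time is bounded by a polynomial, depending only on $b$, in the size of the sample.*

**Proof.** Let $\varphi(w)$ be the relative frequency of $w$ in the sample, and let $\theta=m^{-1/4}$. For $j\ge2$, say that a grammar $H\in\mathcal M_j$ *$j$-fits* the sample if the following hold.

(i) Whenever $j^{-k}\ge\theta$, every string $w$ with a $k$-step derivation in $H$ has $\varphi(w)\ge j^{-k}/2$.

(ii) Every string $w$ with $\varphi(w)\ge\theta/2$ has a derivation in $H$ with at most $2j/\varphi(w)$ steps.

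For $j=2,\dots,m$, the learner goes through the grammars in $\mathcal M_j$ whose fillers are substrings of examples. It outputs the first one which $j$-fits. If there is none, it outputs the grammar without rules.

For fixed $j$, this stage takes polynomial time. There are polynomially many grammars. In (i) there are $O(\log m)$ values of $k$, each with at most $j^k\le m^{1/4}$ derivations. Condition (ii) is checked by parsing.

Fix $b$, and take $d\ge1$ from Proposition 18 for $s=b$ and $g(k)=4b^{k+1}$. Enlarge $d$ so that, in every grammar of $\mathcal M_b$, each rule occurring in a derivation occurs in one with at most $d$ steps. This is possible because there are finitely many skeletons. Put $m_0=b^{4d}$, so that $\theta\le b^{-d}$ for $m\ge m_0$.

Let $G$ and a source be given. Delete the rules of $G$ which occur in no derivation, and let $P(w)$ be the probability of the example $w$.

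Order the strings by length and then lexicographically. By the Dvoretzky–Kiefer–Wolfowitz inequality [16], the empirical and true distribution functions differ somewhere by more than $\delta$ with probability at most $2e^{-2m\delta^2}$. Take $\delta=\theta/8$. Then, with probability at least $1-2e^{-\sqrt m/32}$,
$$|\varphi(w)-P(w)|\le\theta/4\quad\text{for all }w.\tag{3}$$
Assume (3) from now on.

The grammar $G$ $b$-fits the sample. For (i), if $w$ has a $k$-step derivation and $b^{-k}\ge\theta$, then
$$\varphi(w)\ge b^{-k}-\theta/4\ge b^{-k}/2 .$$
For (ii), if $\varphi(w)\ge\theta/2$, then $P(w)\ge\varphi(w)/2>0$. Let $k$ be the least number of steps in a derivation of $w$. The expected number of steps is at least $kP(w)$, so $k\le b/P(w)\le2b/\varphi(w)$.

By (i), every string derivable in $G$ in at most $d$ steps occurs in the sample. So all fillers of $G$ are substrings of examples. The learner therefore stops at a stage $j\le b$, within polynomial time, with a grammar $H$ which $j$-fits.

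Let $w$ have a derivation with $k\le d$ steps in one of $G,H$. Since $j^{-k}\ge b^{-k}\ge\theta$, condition (i) for that grammar gives
$$\varphi(w)\ge b^{-k}/2\ge\theta/2 .$$
Condition (ii) for the other grammar then gives a derivation of $w$ with at most $2b/\varphi(w)\le4b^{k+1}=g(k)$ steps. Thus Proposition 18 applies in both directions, and $L(H)=L(G)$. □

**Corollary 20.** *Let examples be produced from an $\mathrm{SEC}_{p,q}$ grammar by repeatedly choosing either to apply one of its contexts or to stop. Suppose that each option always has conditional probability at least $1/r$, for an integer $r$. Then the language is identified exactly and in polynomial time, with probability at least $1-\eta$, from a number of examples depending only on $p,q,r$ and $\eta$.*

**Proof.** A derivation with $k$ steps has probability at least $r^{-k}$, and the expected number of steps is at most $r+1$. Apply Theorem 19 with $b=\max\{2pq+2p+1,\,r+1\}$. □

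The learner is not told $p$ or $q$. By contrast, from text the union of the classes $\mathrm{SEC}_{1,q}$ over two letters is not learnable at all [4, Theorem 13].

**Remark 21.** The proof of Theorem 19 uses the randomness only to obtain (3). So an adversary may replace any $m^{3/4}/8$ of the examples by arbitrary strings, which changes each frequency by at most $\theta/8$. Taking $\delta=\theta/16$ gives the same conclusion with probability at least $1-2e^{-\sqrt m/128}$.

## 7 Conclusion

Bounding the rules of a grammar was known to make its language learnable in the limit. This paper shows that bounding the slots also bounds the number of examples, whatever the terminal strings are. On texts this holds for all unambiguous multiple context-free grammars, with a consistent iterative learner that runs in polynomial time. For ambiguous grammars, including simple external contextual ones, characteristic samples have no computable size bound. On balanced random examples a bounded number of examples suffices for all grammars.

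The proofs give no explicit values for the constants, and it would be useful to find such values for simple external contextual grammars. It is also left open whether the degree of the running time can be made independent of the number of slots.
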